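# A Sharp Variance Bound for Robust, Dimension-Consistent Covariance Determinant Functionals

Claude

*Autonomous unpublished manuscript*

***Abstract*—The second-order Rényi entropy gives an estimate of a complex Gaussian covariance determinant whose bias under additive contamination is limited by a collision probability. Its univariate variance is 4/3 of the Cramér-Rao bound. We ask whether this trade-off can be improved, in the sense of influence functions at the Gaussian model. The competitors are all differentiable, affine equivariant log-determinant functionals that are unchanged when an independent unit Gaussian channel is appended. Suppose that additive outliers of rate $\varepsilon$ cause a first-order bias of at most $\gamma\varepsilon$. We prove that the sensitivity to inflation by arbitrary outliers then either equals $\gamma$ in every dimension $M$ or grows at least as $\exp(cM^{1/3})$. In the first case the asymptotic variance is at least $\gamma^2[(1-\gamma^{-2})^{-M}-1]$. Rényi entropies attain this bound, which equals 4/3 for $M=1$ and $\gamma=2$. An explicit functional with $\gamma=2$ and univariate variance below 1.116 shows that the exponent 1/3 is sharp.**

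***Index Terms*—Rényi entropy, Information Potential, Influence Function, Laguerre Polynomials, Hadamard Ratio, Cramér-Rao Bound (CRB).**

## I. INTRODUCTION

A robust estimator gives up some accuracy at the nominal model, and it is natural to ask whether it gives up more than necessary. De Cabrera, Riba and Vázquez [1] estimate the determinant of a complex Gaussian covariance matrix from the Information Potential (IP) $V=\int f^2$. They show that additive outliers inflate the determinant inferred from the IP by at most the inverse of their collision probability, whatever their size. For one channel and relative kernel bandwidth $w$, their estimator has asymptotic variance

$$\frac{(w+2)^2}{(w+1)(w+3)} \tag{1}$$

times the CRB. This factor tends to $4/3$ as $w\to0$. The method was applied to coherence estimation in [2]. No lower bound for competing robust methods is given in [1], and we know of none that explains (1).

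In robust statistics, such questions are posed as Hampel's problem: minimize the asymptotic variance under a bound on the influence function [3]. In a fixed dimension, the solutions are clipped scores rather than the smooth kernels of [1] or of density power methods [4]. Additive outliers have also been studied from the minimax viewpoint. The Gaussian variance can then be estimated consistently, but in general more slowly than $N^{-1/2}$ from $N$ samples [5], [6]. Neither line of work uses the fact that entropy adds over independent channels. This is the property that allows a joint determinant to be compared with separately estimated variances, as in the Hadamard ratio.

In this paper, a weak form of additivity is shown to make the whole curve (1) optimal. The only further robustness condition needed is that the sensitivity to inflation by arbitrary outliers be $\exp(o(M^{1/3}))$ in the dimension $M$. For the IP, this sensitivity is 2 in every dimension. An example shows that the growth condition cannot be relaxed to $\exp(O(M^{1/3}))$. When the sensitivity is bounded, our representation result amounts to Schoenberg's theorem on spherical distributions [7]; the main work is to reach the sharp threshold. That step combines Laplace transforms with an extremal property of polynomials, an idea used for one-sided location problems in [8].

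## II. DETERMINANT FUNCTIONALS

Let $g_M(\mathbf x)=\pi^{-M}e^{-r}$, with $r=\|\mathbf x\|^2$, be the density of $\mathcal{CN}(\mathbf 0,\mathbf I_M)$. Expectations and $L^p$ norms refer to $g_M$ unless otherwise stated. Let $\mathcal F_M$ be the set of densities on $\mathbb C^M$ bounded by $Ce^{-cr}$ for some $C,c>0$.

A path $f_\varepsilon\in\mathcal F_M$ is called *regular* with score $s$ if, for every finite $p$, we have $s\in L^p$ and

$$\|f_\varepsilon/g_M-1-\varepsilon s\|_p=o(\varepsilon)\qquad(\varepsilon\downarrow0).$$

Three examples will be used:

- $g_M(1+\varepsilon s)$, with $s$ bounded and of zero mean;
- the scale path $\mathcal{CN}(\mathbf 0,(1+\varepsilon)\mathbf I)$;
- the additive contamination of [1],

$$f_\varepsilon(\mathbf x)=(1-\varepsilon)g_M(\mathbf x)+\varepsilon\sum_{k=1}^Kp_k\,g_M(\mathbf x-\mathbf Y_k). \tag{2}$$

We consider real functionals $T$ on $\bigcup_M\mathcal F_M$, regarded as large-sample limits of log-determinant estimators, with the following properties.

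**(A1) Equivariance.** $T(g_M)=0$, and an invertible map $\mathbf x\mapsto\mathbf{Ax}+\mathbf b$ adds $\log|\mathbf{AA}^H|$ to $T$. Thus $T=\log|\boldsymbol\Sigma|$ at $\mathcal{CN}(\mathbf b,\boldsymbol\Sigma)$.

**(A2) Dimension consistency.** $T(f\otimes g_1)=T(f)$.

**(A3) Differentiability.** For each $M$ there is a zero-mean *influence function* $\psi_M\in L^2$ such that $T(f_\varepsilon)=\varepsilon E[\psi_Ms]+o(\varepsilon)$ on every regular path.

We call $T$ *additive* if $T(f\otimes f')=T(f)+T(f')$ for all $f,f'$. Given (A1), this implies (A2). No kernel or U-statistic structure is assumed.

Accuracy is measured by $v_M=E[\psi_M^2]$. An asymptotically linear estimator with influence function $\psi_M$ has asymptotic variance $v_M/N$. This is also the supremum of the CRBs for $T$ in the families $g_M(1+\varepsilon s)$, and no regular estimator of $T$ does better [9, Ch. 25].

Let $L_n=L_n^{(M-1)}(r)$ be the Laguerre polynomials [10]. They form an orthogonal basis of the radial functions in $L^2$, with $E[L_n^2]=\binom{M+n-1}{n}$. Their generating function is a Gaussian kernel:

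$$k_t(\mathbf x)=(1-t)^{-M}e^{-tr/(1-t)}=\sum_{n\ge0}t^nL_n,\qquad|t|<1. \tag{3}$$

The next result (see Appendix VII-1) shows that one sequence describes the influence functions in all dimensions.

**Lemma 1.** *Under (A1)–(A3) there are real numbers $a_1=1,a_2,a_3,\dots$, independent of $M$, such that*

$$\psi_M=-\sum_{n\ge1}a_nL_n,\qquad v_M=\sum_{n\ge1}a_n^2\binom{M+n-1}{n}. \tag{4}$$

*Moreover, $E[\psi_M(\mathbf x+\mathbf z)]=B(\|\mathbf z\|^2)$, where*

$$B(y)=-\sum_{n\ge1}a_n\frac{(-y)^n}{n!}. \tag{5}$$

The bias under (2) is therefore $\varepsilon\sum_kp_kB(\|\mathbf Y_k\|^2)+o(\varepsilon)$. Robustness is measured by

$$\gamma=\sup_{y\ge0}|B(y)|,\qquad \Gamma_M=\operatorname{ess\,sup}\psi_M. \tag{6}$$

The *shift sensitivity* $\gamma$ refers to the additive outliers of [1]. The collision bound of [1, Eq. (24)] reads

$$0\le T(f_\varepsilon)\le\log\frac1{\mathrm{Col}},\qquad \mathrm{Col}=(1-\varepsilon)^2+\varepsilon^2\sum_kp_k^2. \tag{7}$$

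Any functional that satisfies (A1)–(A3) and obeys (7), even for $M=1$ alone, has $0\le B\le2$ and hence $\gamma\le2$.

The *inflation sensitivity* $\Gamma_M$ is the supremum of the derivative of $T((1-\varepsilon)g_M+\varepsilon q)$ at $\varepsilon=0$, over all outlier densities $q$ with $q/g_M$ bounded. It is one-sided and places no limit on deflation.

## III. RÉNYI FUNCTIONALS

For $0<t<1$ and $\alpha=1/(1-t)$, define

$$R_t(f)=\frac1{1-\alpha}\log\frac{\int f^\alpha}{\int g_M^\alpha}. \tag{8}$$

This is the Rényi entropy of order $\alpha$, normalized to vanish at $g_M$. In particular, $R_{1/2}=-\log((2\pi)^MV)$ is the IP functional.

Clearly $R_t$ is additive and satisfies (A1). It satisfies (A3) (see Appendix VII-2) with

$$\psi_{M,t}=(1-k_t)/t. \tag{9}$$

Hence $a_n=t^{n-1}$ and $B(y)=(1-e^{-ty})/t$, and

$$\gamma=\Gamma_M=1/t,\qquad v_M=t^{-2}\left[(1-t^2)^{-M}-1\right]. \tag{10}$$

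To first order, the estimator of [1] belongs to this family at every bandwidth. With $M=1$ and unit variance, it is $\hat\Sigma=(\hat U^{-1}-1)w/2$, where $\hat U$ averages $e^{-|x_i-x_j|^2/w}$ over pairs. Put $t=1/(w+2)$. The mean of $\hat U$ is $\bar U=w/(w+2)$, and the conditional mean of a summand given $x_i$ is $\bar Uk_t(x_i)$. The influence function of $\hat\Sigma$ is therefore

$$-\frac{w}{2\bar U^2}\cdot2\bar U(k_t-1)=\psi_{1,t}.$$

Thus bandwidth $w$ corresponds to $\gamma=w+2$, and (1) equals $\gamma^2/(\gamma^2-1)$.

## IV. PERFORMANCE LIMITS

### A. A gap in the inflation sensitivity

The following result is proved in Appendices VII-3 and VII-4.

**Theorem 1.** *Let $T$ satisfy (A1)–(A3) with $\gamma<\infty$. Exactly one of the following holds.*

*(i) There is a probability measure $\mu$ on $(0,1)$, with $\int t^{-1}d\mu=\gamma$, such that $a_n=\int t^{n-1}d\mu$ for all $n\ge1$. For every $M$,*

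$$\psi_M=\int\psi_{M,t}\,d\mu(t),\qquad\Gamma_M=\gamma.$$

*(ii) There is $c>0$ such that $\Gamma_M\ge\exp(cM^{1/3})$ for all large $M$.*

Consequently, the mild condition

$$\liminf_{M\to\infty}M^{-1/3}\log\Gamma_M=0 \tag{11}$$

forces $T$ to agree to first order with an average of Rényi entropies. Any polynomial bound on $\Gamma_M$ implies (11).

### B. Variance bound

In case (i) we have $\gamma>1$. Jensen's inequality for the variable $1/t$ gives

$$a_n=\int(1/t)^{-(n-1)}d\mu\ge\gamma^{1-n}. \tag{12}$$

For $n\ge2$ the inequality is strict unless $\mu$ is concentrated at $1/\gamma$. Inserting (12) in (4) proves the main bound.

**Theorem 2.** *Let $T$ satisfy (A1)–(A3) and (11), with $\gamma<\infty$. Then $\gamma>1$ and, for every $M$,*

$$v_M\ge\sum_{n\ge1}\gamma^{2-2n}\binom{M+n-1}{n}=\gamma^2\left[(1-\gamma^{-2})^{-M}-1\right]. \tag{13}$$

*Equality holds for some $M$ if and only if $T$ has the influence functions of $R_{1/\gamma}$. In particular, if $T$ obeys the collision bound (7) for $M=1$, then*

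$$v_1\ge\frac43,\qquad v_M\ge4\left[\left(\frac43\right)^M-1\right]. \tag{14}$$

For $M=1$ and $\gamma=w+2$, the right side of (13) is exactly (1). In this class, no bandwidth of the estimator of [1] can be improved upon. The variance must also grow exponentially with $M$, whereas the Gaussian CRB corresponds to $v_M=M$.

The price of going below $4/3$ is uniform over functionals (see Appendix VII-4). For each $d>0$ there are $c>0$ and $M_0$, depending only on $d$, such that under (A1)–(A3)

$$\gamma\le2,\quad v_1\le\tfrac43-d\quad\Longrightarrow\quad\Gamma_M\ge e^{cM^{1/3}}\ \text{ for all }M\ge M_0. \tag{15}$$

### C. Finite contamination rates

For additive functionals, the first-order analysis also limits the bias at any fixed collision probability $\kappa\in(0,1)$. Let $T$ be additive and satisfy the hypotheses of Theorem 2.

Shift each of $M$ channels by $\sqrt y$, independently, with probability $\varepsilon=\log(1/\kappa)/(2M)$. The resulting vector contamination has collision probability $(1-2\varepsilon+2\varepsilon^2)^M\ge\kappa$. By additivity, its bias is $M(\varepsilon B(y)+o(\varepsilon))$, which tends to $\frac12B(y)\log(1/\kappa)$ as $M\to\infty$. In case (i), $B(y)\to\gamma$ as $y\to\infty$.

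Hence the worst inflation factor of the determinant, over all dimensions and all contaminations with $\mathrm{Col}\ge\kappa$, is at least

$$\kappa^{-\gamma/2},\qquad\text{where }\gamma\ge\sqrt{v_1/(v_1-1)}\ \text{ by (13)}. \tag{16}$$

If $v_1\le4/3$, this is at least the factor $1/\kappa$ guaranteed by (7).

### D. Hadamard ratio

Robust generalized coherence is left as an open direction in [1]. If it is built from determinants alone, the logarithm of the Hadamard ratio becomes

$$H(f)=T(f)-\sum_{j=1}^MT(f_j),$$

where the $f_j$ are the marginals of $f$. Marginals of regular paths are regular, so $H$ has influence function $\psi_M(\mathbf x)-\sum_j\psi_1(x_j)$. Since $E[\psi_M\mid x_j]=\psi_1(x_j)$, its variance is $v_M-Mv_1$. Under (A1)–(A3), (11) and $\gamma\le2$, inequality (12) gives

$$v_M-Mv_1=\sum_{n\ge2}a_n^2\left[\binom{M+n-1}{n}-M\right]\ge4\left[\left(\frac43\right)^M-1\right]-\frac{4M}3. \tag{17}$$

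The IP attains this bound, which is $4/9$ for two channels.

For $M\ge2$ independent Gaussian channels, regular estimators of such a ratio must therefore fluctuate at order $N^{-1/2}$. The ordinary sample ratio fluctuates at order $N^{-1}$. This limitation does not cover ratios computed from the entries of one robust matrix estimate.

### E. Sharpness of the threshold

For $f\in\mathcal F_M$, the function $t\mapsto R_t(f)$ extends holomorphically to a neighborhood of $0$. Let $R^{[j]}(f)$ be its Taylor coefficient of order $j$, and define

$$T^*(f)=\sum_{n\ge1}\frac{R^{[n-1]}(f)}{(2n-1)!!}. \tag{18}$$

The following result is proved in Appendix VII-5.

**Theorem 3.** *$T^*$ is additive and satisfies (A1)–(A3), with*

$$a_n=\frac1{(2n-1)!!},\qquad B(y)=1-\cos\sqrt{2y}\in[0,2].$$

*It has $v_1<1.116$. For an absolute constant $C$ and every $M$, both $v_M$ and $\Gamma_M$ are at most $\exp(CM^{1/3})$.*

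So (14) fails as soon as (11) is relaxed to $\log\Gamma_M=O(M^{1/3})$. Note that $T^*$ is shown to meet (7) only to first order in $\varepsilon$, for each fixed set of outlier values. This is the only form of (7) used in Theorem 2.

Dimension consistency cannot be dropped either. Using $T^*$ for $M=1$ and $R_{1/2}$ for $M\ge2$ gives shift sensitivity 2 in every dimension, bounded $\Gamma_M$, and $v_1<4/3$.

## V. NUMERICAL RESULTS

Table I evaluates (14), and (4) for $T^*$. The cost of robustness under (11) is modest for a few channels and severe for large arrays. The smaller variances of $T^*$ come with an inflation sensitivity that grows as $\exp(\Theta(M^{1/3}))$, against 2 for the IP.

**Table I. Asymptotic variance $v_M$ of the log-determinant.**

| $M$ | 1 | 2 | 4 | 8 | 16 | 32 |
|---|---|---|---|---|---|---|
| Gaussian CRB | 1 | 2 | 4 | 8 | 16 | 32 |
| Bound (14), attained by the IP | 1.33 | 3.11 | 8.64 | 36.0 | 395 | $3.98\times10^4$ |
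| $T^*$ | 1.12 | 2.35 | 5.20 | 12.6 | 35.1 | 122 |

## VI. CONCLUSIONS

We have found the exact trade-off between variance and shift sensitivity for differentiable, equivariant, dimension-consistent determinant functionals that satisfy (11). Rényi entropies attain it, and the univariate kernel estimator of [1] lies on it at every bandwidth. Under (A1)–(A3), any improvement raises the inflation sensitivity from a constant to at least $\exp(cM^{1/3})$, and this order is attained. It remains open whether a continuous additive functional can have variance below $4/3$ while obeying (7) at all contamination rates.

## VII. APPENDICES

### 1) Proof of Lemma 1

Bounded zero-mean scores are dense in the zero-mean subspace of $L^2$, so (A3) determines $\psi_M$ uniquely. By (A1), $\psi_M$ is invariant under each unitary map, and hence radial. It therefore has an expansion $-\sum_{n\ge1}a_{n,M}L_n^{(M-1)}$.

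Applying (A2) to the paths $g_M(1+\varepsilon s)\otimes g_1$ gives

$$E[\psi_{M+1}\mid x_1,\dots,x_M]=\psi_M.$$

The kernel (3) is a product of univariate factors of mean one. The same conditional expectation therefore maps $k_t$ in dimension $M+1$ to $k_t$ in dimension $M$. Comparing powers of $t$, it maps $L_n^{(M)}$ to $L_n^{(M-1)}$. Hence $a_{n,M}$ does not depend on $M$, which proves (4).

The univariate scale path has score $r-1=-L_1$ and $T=\log(1+\varepsilon)$. This gives $a_1=1$.

Finally, $\phi\mapsto E[\phi(\mathbf x+\mathbf z)]$ is continuous on $L^2$, because $g_M(\cdot-\mathbf z)/g_M\in L^2$. A Gaussian integral gives $E[k_t(\mathbf x+\mathbf z)]=e^{-t\|\mathbf z\|^2}$. So this functional maps $L_n$ to $(-\|\mathbf z\|^2)^n/n!$, which proves (5). Since $\sum a_n^2=v_1<\infty$, we have $a_n\to0$, and $B$ is entire.

### 2) Proof of (9)

Let $\alpha=1/(1-t)$ range over a compact subset of $\{\operatorname{Re}\alpha>1/2\}$. There are $C$ and $p\ge2$ such that

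$$|(1+u)^\alpha-1-\alpha u|\le C(u^2+|u|^p)\qquad(u\ge-1).$$

Also, $k_t=g_M^{\alpha-1}/\int g_M^\alpha$ has mean one, and $E|k_t|^2=|\alpha|^{2M}(2\operatorname{Re}\alpha-1)^{-M}$ is bounded.

On a regular path, put $u=f_\varepsilon/g_M-1$. The Cauchy-Schwarz inequality gives, uniformly in $\alpha$,

$$\frac{\int f_\varepsilon^\alpha}{\int g_M^\alpha}=E[k_t(1+u)^\alpha]=1+\varepsilon\alpha E[k_ts]+o(\varepsilon). \tag{19}$$

Since $\alpha/(1-\alpha)=-1/t$ and $E[s]=0$, (9) follows.

### 3) Theorem 1, first alternative

The proof depends on whether the following condition holds:

$$\iint B(u+u')\,d\lambda(u)\,d\lambda(u')\le0 \tag{20}$$

for every finitely supported real measure $\lambda$ on $[0,\infty)$ of total mass zero.

Suppose first that it does. The argument is then the classical one for negative definite functions [11].

For $j\ge1$, the $j$-th forward difference at $0$ is a measure of the type allowed in (20). Taking linear combinations of difference quotients and letting the step tend to zero gives

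$$\sum_{i,j\ge1}b_ib_j\,a_{i+j}=-\sum_{i,j\ge1}b_ib_j(-1)^{i+j}B^{(i+j)}(0)\ge0$$

for every finite real sequence $(b_j)$.

Hamburger's theorem states that a sequence whose Hankel matrices are all positive semidefinite is the moment sequence of a positive measure on $\mathbb R$ [11]. Thus $a_{n+2}=\int t^nd\nu$ for all $n\ge0$, with $\nu\ge0$. Since $a_n\to0$, $\nu$ is concentrated on $(-1,1)$. By (5),

$$-B''(y)=\int e^{-ty}d\nu(t).$$

So $B$ is concave. It is also bounded, so $B'(y)\to0$ as $y\to\infty$. Therefore

$$B'(y)=\int\!\!\int_y^\infty e^{-tu}\,du\,d\nu(t).$$

This is finite, which forces $\nu((-1,0])=0$.

Put $d\mu=t^{-1}d\nu$. Then $B'(y)=\int e^{-ty}d\mu$, the mass of $\mu$ is $B'(0)=1$, and $a_n=\int t^{n-1}d\mu$ for all $n\ge1$. One more integration gives

$$B(y)=\int\frac{1-e^{-ty}}t\,d\mu(t),\qquad\gamma=\int t^{-1}d\mu.$$

Let $\phi=\int k_t\,t^{-1}d\mu\ge0$. Since $E[k_tk_{t'}]=(1-tt')^{-M}$, Tonelli's theorem gives $E[\phi^2]=\gamma^2+v_M<\infty$. The Laguerre coefficients of $\phi$ are $\gamma,a_1,a_2,\dots$. Hence

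$$\psi_M=\gamma-\phi=\int\psi_{M,t}\,d\mu,$$

and $\Gamma_M\le\gamma$. Conversely, $\Gamma_M\ge\sup B=\gamma$. This is alternative (i).

### 4) Theorem 1, second alternative, and proof of (15)

Suppose that (20) fails. Fix $\lambda$ of total mass zero and total variation one, supported in $[0,y_0]$, for which the left side of (20) equals $\delta>0$. We construct a function $S$ for which $E[\psi_MS^2]$ stays bounded away from zero while $E[S^2]$ is very small.

*Exponential tilts.* For complex $u$ with $|u|\le M/4$, let

$$F_u(\mathbf x)=(1-2u/M)^{M/2}e^{ur/M}.$$

Since $r$ has a Gamma$(M,1)$ distribution,

$$\|F_u\|_2^2=\left(1+\frac{4(\operatorname{Im}u)^2}{(M-2\operatorname{Re}u)^2}\right)^{M/2}\le e^{8|u|^2/M}. \tag{21}$$

For real $u,u'\in[0,M/4)$, put $\theta=E[F_uF_{u'}]$, which lies in $(0,1]$ by the equality in (21). Then $g_MF_uF_{u'}/\theta$ is the density of $\mathcal{CN}(\mathbf 0,(1+h)\mathbf I)$, where

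$$h=\frac{u+u'}{M-u-u'}<1.$$

This is the law of $\mathbf x+\sqrt h\,\mathbf x'$, with $\mathbf x'$ an independent copy of $\mathbf x$. As $h<1$, its density ratio lies in $L^2$, so $\psi_M$ is integrable under it. Lemma 1 gives

$$Q_M(u,u'):=E[\psi_MF_uF_{u'}]=\theta\,E\big[B(h\|\mathbf x'\|^2)\big]. \tag{22}$$

In particular, $|Q_M|\le\gamma$. For fixed $u,u'$ and $M\to\infty$, we have $\theta\to1$ and $h\|\mathbf x'\|^2\to u+u'$ in probability. Hence $Q_M(u,u')\to B(u+u')$, and for large $M$

$$\iint Q_M\,d\lambda\,d\lambda\ge3\delta/4. \tag{23}$$

*Polynomial approximation.* Let $m=\lfloor c_0M^{1/3}\rfloor$, with $c_0>0$ chosen below. Put $\rho=\sqrt{mM}$ and $\ell=e^{-5}\rho$. For large $M$ we have $m\ge1$, $\rho\le M/4$ and $\ell\ge y_0$.

By (21) and Cauchy's formula on $|u|=\rho$, the coefficient of $u^j$ in $F_u$ has $L^2$ norm at most $e^{4m}\rho^{-j}$. The Taylor polynomial $P_u$ of degree $m$ in $u$ therefore satisfies

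$$\|F_u-P_u\|_2\le e^{4m}\sum_{j>m}e^{-5j}\le e^{-m}\qquad(0\le u\le\ell). \tag{24}$$

*Cancellation.* Markov's inequality [12] states that $\max|p'|\le(2m^2/\ell)\max|p|$ on $[0,\ell]$ for every real polynomial $p$ of degree at most $m$. As $\lambda$ has mass zero,

$$\left|\int p\,d\lambda\right|=\left|\int(p-p(0))\,d\lambda\right|\le\eta\max_{[0,\ell]}|p|,\qquad\eta=\frac{2m^2y_0}{\ell}\le2e^5y_0c_0^{3/2}.$$

By the Hahn-Banach and Riesz theorems, there is a real measure $\sigma$ on $[0,\ell]$, of total variation at most $\eta$, such that $\lambda-\sigma$ annihilates these polynomials. Choose $c_0$ so small that $\eta\le1$ and $3\gamma\eta\le\delta/2$. Define the real function

$$S=\int F_u\,d(\lambda-\sigma)(u).$$

The contribution of $P_u$ vanishes, so (24) gives $\|S\|_2\le2e^{-m}$. On the other hand, (22) and (23) give

$$E[\psi_MS^2]=\iint Q_M\,d(\lambda-\sigma)\,d(\lambda-\sigma)\ge\frac{3\delta}4-\gamma(2\eta+\eta^2)\ge\frac\delta4.$$

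Fubini's theorem applies because $F_uF_{u'}\le e^{2\ell r/M}\in L^2$.

Since $E[\psi_MS^2]\le\Gamma_ME[S^2]$, we conclude that, for large $M$,

$$\Gamma_M\ge\frac{\delta}{16}e^{2m}\ge\exp(c_0M^{1/3}).$$

This is alternative (ii). It excludes (i), so Theorem 1 is proved.

*Uniformity.* Consider all sequences with $a_1=1$, $\sum a_n^2\le4/3-d$ and $|B|\le2$ on $[0,\infty)$. They form a compact set under coordinatewise convergence, on which each value $B(y)$ is continuous.

None of them satisfies (20), since Appendix VII-3 and (12) would give $\sum a_n^2\ge4/3$. By compactness there are finitely many measures $\lambda$ and one $\delta>0$ such that, for each sequence, one of these measures makes the left side of (20) at least $\delta$.

The functions $B$ in this set are bounded by 2 and satisfy $|B'(y)|\le2e^y$. The convergence leading to (23) is therefore uniform over the set. Hence $c_0$ and the threshold on $M$ depend only on $d$, which proves (15).

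### 5) Proof of Theorem 3

Put $a_n=1/(2n-1)!!$, so that $a_n\le1/n!$.

*Properties (A1)–(A3).* For $f\in\mathcal F_M$, the integral $\int f^\alpha$ is holomorphic on $\operatorname{Re}\alpha>0$ and equals 1 at $\alpha=1$. So $R_t(f)$ is holomorphic near $t=0$, its coefficients grow at most geometrically, and (18) converges.

Additivity and $T^*(g_M)=0$ are inherited from $R_t$. An affine map changes only $R^{[0]}$, whose weight is one. This proves (A1) and (A2).

On a regular path, (19) holds uniformly for complex $|t|\le1/4$. For small $\varepsilon$, $R_t(f_\varepsilon)$ is therefore holomorphic on that disc. On its boundary it equals $\varepsilon E[\psi_{M,t}s]+o(\varepsilon)$, uniformly. Cauchy's formula gives

$$R^{[j]}(f_\varepsilon)=-\varepsilon E[L_{j+1}s]+4^jo(\varepsilon),$$

with $o(\varepsilon)$ independent of $j$. Summing with the weights $a_{j+1}$ proves (A3) with $\psi_M=-\sum a_nL_n$. By (3), this series converges both in $L^2$ and pointwise.

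Since $(2n)!=2^nn!\,(2n-1)!!$, (5) gives $B(y)=1-\cos\sqrt{2y}$.

*Variance.* We have $v_1=1+\frac19+\frac1{225}+\frac1{11025}+\dots<1.116$. For general $M$ we use

$$n^n\le e^nn!,\qquad\sum_{n\ge0}(b^n/n!)^p\le e^{pb}\quad(b\ge0,\ p\ge1). \tag{25}$$

Since $\binom{M+n-1}n\le(2M)^n/n!+(2e)^n$, (4) gives

$$v_M\le\exp\big(3(2M)^{1/3}\big)+e^{2e}.$$

*Upper bound on $\psi_M$ for $r\le M$.* Write $L_n(r)=\prod_{j=1}^n(z_j-r)/n!$. By the three-term recurrence [10], the zeros $z_j$ are the eigenvalues of a symmetric tridiagonal matrix. Its diagonal entries are $M+2j$ for $0\le j<n$, and its off-diagonal entries are $\sqrt{j(j+M-1)}$ for $1\le j<n$. Hence

$$|z_j-M|\le d_n:=4n+2\sqrt{nM}.$$

If $r<M-d_n$, then $L_n(r)>0$. Otherwise $|z_j-r|\le2d_n$ for all $j$. In both cases,

$$-L_n(r)\le\frac{(2d_n)^n}{n!}\le(16e)^n+\frac{(8\sqrt{eM})^n}{\sqrt{n!}}.$$

As $0<a_n\le1/n!$, (25) with $p=3/2$ yields

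$$\psi_M\le e^{16e}+\exp\big(6(eM)^{1/3}\big).$$

*Upper bound on $\psi_M$ for $r>M$.* Regard $\mathbf x$ as a vector in $\mathbb R^{2M}$. Let $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\mathbf I_{2M}/2)$, and put

$$G=\|\boldsymbol\xi\|^2,\qquad\zeta=\mathbf x^T\boldsymbol\xi/\sqrt r,\qquad\omega=r-G+2i\sqrt r\,\zeta.$$

Expectations now refer to $\boldsymbol\xi$. A Gaussian integral gives $E[e^{-t\omega}]=k_t(\mathbf x)$, so $L_n(r)=E[(-\omega)^n]/n!$. Since $E\cosh\sqrt{2|\omega|}<\infty$, we may sum under the expectation:

$$\psi_M(\mathbf x)=1-E\cos\sqrt{2\omega}\le1+Ee^{\sqrt D},\qquad D=\big(\operatorname{Im}\sqrt{2\omega}\big)^2=|\omega|-\operatorname{Re}\omega.$$

If $r\ge2G$, then $D\le(\operatorname{Im}\omega)^2/(2\operatorname{Re}\omega)\le4\zeta^2\le4\sqrt G|\zeta|$. If $r<2G$, then $D\le2(G-r)_++2\sqrt{2G}\,|\zeta|$. Since $r>M$, both cases give

$$D\le2|G-M|+4\sqrt G|\zeta|.$$

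With $\tau=M^{-1/3}/12$, it follows that

$$\sqrt D\le\frac1{4\tau}+\tau D\le3M^{1/3}+2\tau|G-M|+24\tau^2G+\zeta^2/6.$$

Here $G$ is Gamma$(M,1)$ and $\zeta\sim\mathcal N(0,1/2)$, so

$$Ee^{6\tau|G-M|}\le2e^{36\tau^2M},\qquad Ee^{72\tau^2G}\le e^{144\tau^2M},\qquad Ee^{\zeta^2/2}=\sqrt2.$$

Hölder's inequality with three equal exponents gives $\psi_M\le1+2\exp(4M^{1/3})$. Together with the case $r\le M$, this proves $\Gamma_M\le\exp(CM^{1/3})$.

## REFERENCES

[1] F. de Cabrera, J. Riba, and G. Vázquez, "Entropy-based covariance determinant estimation," in *Proc. IEEE SPAWC*, 2017.

[2] F. de Cabrera, J. Riba, and G. Vázquez, "Robust estimation of the magnitude squared coherence based on kernel signal processing," in *Proc. Asilomar Conf. Signals, Systems, and Computers*, 2017.

[3] F. R. Hampel, E. M. Ronchetti, P. J. Rousseeuw, and W. A. Stahel, *Robust Statistics: The Approach Based on Influence Functions*. Wiley, 1986.

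[4] A. Basu, I. R. Harris, N. L. Hjort, and M. C. Jones, "Robust and efficient estimation by minimising a density power divergence," *Biometrika*, vol. 85, 1998.

[5] S. Kotekal and C. Gao, "Optimal estimation of the null distribution in large-scale inference," arXiv:2401.06350.

[6] Y. Wu and P. Yang, "Optimal estimation of Gaussian mixtures via denoised method of moments," *Ann. Statist.*, vol. 48, 2020.

[7] I. J. Schoenberg, "Metric spaces and completely monotone functions," *Ann. of Math.*, vol. 39, 1938.

[8] A. Carpentier, S. Delattre, E. Roquain, and N. Verzelen, "Estimating minimum effect with outlier selection," *Ann. Statist.*, vol. 49, 2021.

[9] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge Univ. Press, 1998.

[10] G. Szegő, *Orthogonal Polynomials*, 4th ed. Amer. Math. Soc., 1975.

[11] C. Berg, J. P. R. Christensen, and P. Ressel, *Harmonic Analysis on Semigroups*. Springer, 1984.

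[12] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*. Springer, 1995.
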